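\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The complexity of Lipschitz multiobjective optimization in Banach spaces: when Goldstein's rate is optimal and when memory beats it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many evaluations are needed to find an $(\varepsilon,\delta)$-critical point of a Lipschitz multiobjective optimization problem in a separable infinite-dimensional Banach space. The worst-case number is finite if and only if the space is superreflexive, and its exponent in $1/\delta$ is $q+1$, where $q$ is the martingale cotype index. In Hilbert spaces and reflexive Lebesgue and Sobolev spaces, the rate $\varepsilon^{-1}\delta^{-q-1}$ of Goldstein-type descent is optimal among all randomized methods as long as $\log(1/\varepsilon)$ is at most a small multiple of $\delta^{-q}$. This threshold has the right order: beyond it, a descent method that reuses its earlier steps is faster by an unbounded factor. In particular, for fixed $\delta$, the dimension-free complexity is $o(1/\varepsilon)$, even for one objective in Euclidean space.
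\end{abstract}

\section{Introduction}
Control problems often have several conflicting objectives, and contact conditions or sparsity terms make these objectives nonsmooth. The unknown in such a \emph{multiobjective optimization problem} (MOP) is typically a function. A solver should therefore come with a cost bound that holds in the function space itself and does not depend on a discretization. In this article, we ask in which spaces such bounds exist and whether the known descent methods attain the best ones.

Gebken and Peitz \cite{GP}, building on \cite{G,MY}, proposed a descent method for MOPs in $\R^n$. It collects subgradients in a ball of radius $\varepsilon$ until they either yield a common descent direction or have a convex combination of norm at most $\delta$. In the latter case, the current point is called $(\varepsilon,\delta)$-critical. They named infinite-dimensional problems and directions with memory as topics for future work, and the method was later extended to Hilbert spaces \cite{SGMPV}. For one $L$-Lipschitz objective on $\R^n$ with initial gap $\Delta$, randomized methods of this type need $O(MN)$ evaluations \cite{ZLJSJ,DDLPY,CMO}. Here, up to constants, $M=\Delta/(\varepsilon\delta)$ counts the descent steps and $N=(L/\delta)^2$ is the cost of one direction. Deterministic methods admit no dimension-free bound \cite{JKLSZ,K2,DY}. Kornowski \cite{K1} recently proved that the order $MN$ is optimal for zero-respecting algorithms when $M$ is at most a small multiple of $N$. For general norms, the existing theory mainly concerns convex problems. Martingale type governs online learning \cite{SST}, and partial offline analogues appear in \cite{S,BGMM}.

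We prove upper and lower bounds for nonconvex MOPs in any separable infinite-dimensional Banach space. If the space has an equivalent norm that is uniformly convex of power type $q$, then our method needs
\begin{equation}\label{eq:intro}
O\Big(MN\exp\big(-c\,(N^{-1}\log M)^{1/(q+1)}\big)\Big)
\quad\text{evaluations, where } M=\frac{\Delta}{\varepsilon\delta},\quad N=\Big(\frac L\delta\Big)^q.
\end{equation}
The exponential factor comes from memory. It shows that the familiar order $1/\varepsilon$ is not optimal as $\varepsilon\to0$. Our lower bound applies to all randomized methods. It shows that the exponent of $1/\delta$ is determined by the infimum of all possible $q$, and that no bound exists if there is no such $q$. In Hilbert spaces and reflexive Lebesgue and Sobolev spaces, it has order $MN$ whenever $\log M\le cN$. In these spaces, the rate $MN$ thus stops being optimal at $\log M\asymp N$.

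The article is organized as follows. Section \ref{sec:basics} introduces the problem class and the required Banach space geometry. Section \ref{sec:method} develops the method and proves \eqref{eq:intro} (Theorem \ref{thm:upper}). Section \ref{sec:lower} proves the lower bound (Theorem \ref{thm:lower}) and compares the two (Corollary \ref{cor:main}). Section \ref{sec:conclusion} discusses what remains open.

\section{Nonsmooth multiobjective optimization in Banach spaces}\label{sec:basics}
Let $X$ be a separable infinite-dimensional real Banach space with dual $X^*$, and denote the closed unit balls by $B_X$ and $B_{X^*}$. We consider
\begin{equation}\tag{MOP}\label{eq:MOP}
\min_{x\in X}\ (f_1(x),\dots,f_k(x))
\end{equation}
with starting point $0$. We assume that every $f_i:X\to\R$ is $L$-Lipschitz and that
\[
\min_i\,\big(f_i(0)-f_i(x)\big)\le\Delta\qquad\text{for all }x\in X.
\]
Throughout, $0<\delta\le L$ and $0<\varepsilon\le\Delta/L$. We write $\partial f_i$ for the Clarke subdifferential \cite{C}. It contains the G\^ateaux derivative $\nabla f_i$ wherever the latter exists.

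\begin{definition}
Let $F_\varepsilon(x)$ be the weak$^*$ closed convex hull of all sets $\partial f_i(y)$ with $1\le i\le k$ and $\|y-x\|\le\varepsilon$. The point $x$ is \emph{$(\varepsilon,\delta)$-critical} if $F_\varepsilon(x)$ contains an element of norm at most $\delta$.
\end{definition}

A \emph{query} at $x$ returns all values $f_i(x)$ and those derivatives $\nabla f_i(x)$ that exist. A deterministic method chooses its queries and its output as arbitrary functions of the previous answers. A randomized method is a random choice of a deterministic one.

\begin{definition}
The \emph{complexity} $Q=Q_X(k,L,\Delta,\varepsilon,\delta)$ is the least $n$ for which some randomized method, on every problem \eqref{eq:MOP}, makes at most $n$ queries and returns an $(\varepsilon,\delta)$-critical point with probability at least $2/3$. If there is no such $n$, then $Q=\infty$.
\end{definition}

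Our bounds on $Q$ depend on the following property of $X$.

\begin{definition}
For $q\in[2,\infty)$, the space $X$ is \emph{$q$-convexifiable with constant $K$} if it has a norm $|\cdot|$ with $\|v\|\le|v|\le K\|v\|$ such that $\psi:=|\cdot|^q$ satisfies
\begin{equation}\label{eq:UC}
\psi\Big(\frac{v+w}2\Big)+\Big\|\frac{v-w}2\Big\|^q\le\frac{\psi(v)+\psi(w)}2\qquad\text{for all }v,w\in X.
\end{equation}
The infimum $q_X\in[2,\infty]$ of all such $q$ is the \emph{martingale cotype index} of $X$.
\end{definition}

We will use two results of Pisier \cite{P}. For the second, see also \cite[Sections 4 and 5]{SST}.

\begin{theorem}\label{thm:pisier}
\begin{itemize}
\item[a)] $X$ is superreflexive if and only if $q_X<\infty$. In this case, $X$ is reflexive.
\item[b)] For independent uniform signs $\sigma_i$, let
\begin{equation}\label{eq:mu}
\mu_l:=\sup\ \E\Big\|\sum_{i=1}^l\sigma_i\,g_i(\sigma_1,\dots,\sigma_{i-1})\Big\|,
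\end{equation}
where the supremum is over all maps $g_i$ into $B_{X^*}$. If $\mu_l=O(l^{1-1/s})$ for some $s\in[2,\infty)$, then $q_X\le s$.
\end{itemize}
\end{theorem}

A second exponent determines the range of $\varepsilon$ in our lower bound. We call $r\in[2,\infty)$ \emph{admissible} if $\ell_p$ is finitely representable in $X^*$, where $1/p+1/r=1$. This means that for every $\eta>0$ there are arbitrarily large finite families $(e_i)$ in $X^*$ with
\begin{equation}\label{eq:lp}
(1-\eta)\|\lambda\|_p\le\Big\|\sum_i\lambda_ie_i\Big\|\le\|\lambda\|_p\qquad\text{for all }\lambda.
\end{equation}
By Dvoretzky's theorem, $r=2$ is always admissible. If $X$ is a UMD space, then Rademacher type and martingale type coincide for $X^*$, so $r=q_X$ is admissible by the Maurey--Pisier theorem \cite{MP,P2}.

\begin{example}\label{ex:spaces}
Hilbert spaces satisfy \eqref{eq:UC} with $q=2$ and $K=1$. For $1<s<\infty$, the spaces $\ell_s$, $L^s$ and $W^{j,s}$ are UMD and $q$-convexifiable for $q=q_X=\max\{2,s\}$ (cf.\ \cite{P2}). In all these cases, the infimum $q_X$ is attained and admissible.
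\end{example}

\section{Descent method with memory}\label{sec:method}
In this section, $X$ is $q$-convexifiable with constant $K$. We first compute single descent steps and then show how to avoid computing most of them. Both parts use the following notion.

\begin{definition}
A \emph{procedure of type $(R,D,c)$} takes any $x\in X$, makes at most $c$ queries in expectation, and does one of two things. Either it \emph{returns} a step $s$ with $\|s\|\le R$ and $f_i(x+s)\le f_i(x)-D$ for all $i$, or it \emph{stops} at an $(\varepsilon,\delta)$-critical point $y$ with $f_i(y)\le f_i(x)$ for all $i$.
\end{definition}

\subsection{Computation of descent directions}
Algorithm \ref{alg:dir} enriches a set $W$ of subgradients as in \cite{GP}. In a Hilbert space, its direction is a positive multiple of the one used there. New subgradients are found by sampling a perturbed segment, as in \cite{ZLJSJ,DDLPY}. The perturbation $w$ is drawn from a nondegenerate centered Gaussian measure on $X$, conditioned on $\|w\|\le\varepsilon\delta/(16L)$.

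\begin{algorithm}[ht]
\caption{Descent step at $x$}\label{alg:dir}
\begin{algorithmic}[1]
\STATE Set $W=\emptyset$.
\STATE Let $V=\{v\in B_X:\ip\xi v\le-\delta\text{ for all }\xi\in W\}$. If $V=\emptyset$, stop at $x$.
\STATE Let $v=\argmin_V\psi$. If $f_i(x+\varepsilon v/2)\le f_i(x)-\varepsilon\delta/4$ for all $i$, return $\varepsilon v/2$.
\STATE Take the first $i$ that violates this test. Draw $w$ and an independent uniform $t\in[0,1]$.
\STATE Add $\xi=\nabla f_i(x+w+t\varepsilon v/2)$ to $W$ and go to step 2.
\end{algorithmic}
\end{algorithm}

The minimizer in step 3 exists by reflexivity and is unique by \eqref{eq:UC}. The optimal value is lower semicontinuous in the elements of $W$, so the minimizer has a Borel graph and is measurable. The derivative in step 5 exists almost surely, because a Lipschitz function on a separable Banach space is G\^ateaux differentiable outside a set that is null for every nondegenerate Gaussian measure \cite{Ph}.

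\begin{lemma}\label{lem:dir}
Algorithm \ref{alg:dir} is a procedure of type $(\varepsilon/2,\ \varepsilon\delta/4,\ c_0)$ with $c_0=4(8KL/\delta)^q$.
\end{lemma}
\begin{proof}
We always have $W\subseteq F_\varepsilon(x)$. If $V=\emptyset$, then the minimax theorem gives
\[
\dist(0,\conv W)=\max_{v\in B_X}\min_{\xi\in W}\ip\xi{-v}<\delta,
\]
so $x$ is $(\varepsilon,\delta)$-critical. It remains to bound the cost.

Consider one execution of steps 4 and 5, conditioned on the past. By Fubini's theorem and absolute continuity on segments,
\[
\E\ip\xi v=\frac2\varepsilon\,\E\big[f_i(x+w+\varepsilon v/2)-f_i(x+w)\big]
\ge\frac2\varepsilon\Big(-\frac{\varepsilon\delta}4-\frac{\varepsilon\delta}8\Big)=-\frac{3\delta}4.
\]
Let $Z:=2\big((\ip\xi v+\delta)_+/(2L)\big)^q\in[0,2]$. Jensen's inequality yields $\E Z\ge2(\delta/(8L))^q$.

Suppose that there is a next minimizer $v'$. Then $L\|v-v'\|\ge(\ip\xi v+\delta)_+$. Since $(v+v')/2\in V$, the minimality of $v$ and \eqref{eq:UC} give
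\[
\psi(v')-\psi(v)\ge2\|(v-v')/2\|^q\ge Z.
\]
As $0\le\psi\le K^q$ on $B_X$, the values of $Z$ over the entire run sum to at most $K^q+2\le3K^q$. Hence the expected number of executions of step 5 is at most $\frac32(8KL/\delta)^q$. The expected number of queries is at most $2+3(8KL/\delta)^q\le c_0$.
\end{proof}

\subsection{Reusing previous steps}
Repeating Algorithm \ref{alg:dir} costs $O(MN)$ queries. To do better, we try to repeat the displacement of an entire stretch of the path and test the result with function values. If the test fails, we compute the next stretch properly. When that stretch descends by more than the test demanded, the two displacements must differ by Lipschitz continuity, so the path bends. By uniform convexity, a path of bounded speed cannot bend at most places on too many scales.

The trial step is the pattern move of Hooke and Jeeves \cite{HJ}, and the bound on bending is the principle behind quantitative differentiation \cite{BJLPS}. Algorithm \ref{alg:ext} applies the move on all dyadic scales. Whenever a subroutine stops, the entire computation stops at the same point.

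\begin{algorithm}[ht]
\caption{Extrapolated step $\mathcal E_\ell(x)$}\label{alg:ext}
\begin{algorithmic}[1]
\REQUIRE Procedure $\mathcal A$ of type $(R,D,c)$, tolerance $\beta\in(0,1)$, level $\ell\ge0$.
\STATE If $\ell=0$, return $\mathcal A(x)$.
\STATE Compute $s_1=\mathcal E_{\ell-1}(x)$.
\STATE If $f_i(x+2s_1)\le f_i(x+s_1)-(1-\beta)2^{\ell-1}D$ for all $i$, return $2s_1$.
\STATE Compute $s_2=\mathcal E_{\ell-1}(x+s_1)$ and return $s_1+s_2$.
\end{algorithmic}
\end{algorithm}

The following lemma shows that an arbitrarily small loss of descent saves a fixed fraction of the cost.

\begin{lemma}\label{lem:ext}
Let $c\ge32$ and let $H\ge(4KLR/(\beta D))^q$ be an integer. Then four successive steps computed by $\mathcal E_H$ form a procedure of type
\[
\big(2^{H+2}R,\ \ (1-\beta)2^{H+2}D,\ \ \tfrac78\,2^{H+2}c\big).
\]
\end{lemma}
\begin{proof}
Suppose that $\mathcal E_\ell(x)$ returns $s$ after $m$ calls of $\mathcal A$. Induction on $\ell$ shows that
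\begin{equation}\label{eq:decrease}
m\le2^\ell,\qquad\|s\|\le2^\ell R,\qquad f_i(x+s)\le f_i(x)-(1-\beta)2^\ell D-\beta mD\quad\text{for all }i.
\end{equation}
This proves the claims on length and descent. It also shows that $\mathcal A$ is only called at points where no objective is larger than at the initial point.

We claim that a call of $\mathcal E_H$ that returns makes at most $\frac34 2^H$ calls of $\mathcal A$. It contains at most $2^{H-\ell}$ calls of level $\ell$. To each of them, we assign the normalized step $v=s/(2^\ell R)\in B_X$, and we set
\[
\Phi_\ell:=2^{\ell-H}\sum_{\text{calls of level }\ell}\big(K^q-\psi(v)\big)\in[0,K^q].
\]
Consider a call of level $\ell\ge1$. Let $m_1$ and $m_2$ be the numbers of calls of $\mathcal A$ in its steps 2 and 4, and let $v_1,v_2$ be the normalized steps of its subcalls. If it returns in step 3, then $m_2=0$ and $v=v_1$.

Otherwise, $v=(v_1+v_2)/2$ and the test fails for some $i$. Combining the failed test with \eqref{eq:decrease} for the second subcall gives
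\[
L\|s_1-s_2\|\ge f_i(x+2s_1)-f_i(x+s_1+s_2)\ge\beta m_2D.
\]
With $\theta:=\beta D/(2LR)$, inequality \eqref{eq:UC} now implies
\[
K^q-\psi(v)\ge\tfrac12\big(K^q-\psi(v_1)\big)+\tfrac12\big(K^q-\psi(v_2)\big)+\big(\theta m_2/2^{\ell-1}\big)^q.
\]
Summing over the calls of level $\ell$ and using Jensen's inequality, we obtain
\[
\Phi_\ell-\Phi_{\ell-1}\ge2^{\ell-H}\sum\big(\theta m_2/2^{\ell-1}\big)^q\ge\Big(\theta\,2^{1-H}\sum m_2\Big)^q.
\]
On every level, $\sum(m_1+m_2)$ is the total number of calls of $\mathcal A$, and $\sum m_1\le2^{H-1}$. If this total exceeded $\frac342^H$, then $\sum m_2>2^{H-2}$ would hold on every level. This would give $\Phi_H>H(\theta/2)^q\ge K^q$, a contradiction. The claim follows.

At most one of the four calls of $\mathcal E_H$ stops instead of returning. So $\mathcal A$ is called at most $(3\cdot\frac34+1)2^H=\frac{13}{16}2^{H+2}$ times, each time with conditional expected cost at most $c$. The tests take at most $2\cdot2^{H+2}\le\frac1{16}2^{H+2}c$ further queries.
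\end{proof}

Our descent method applies this construction repeatedly.

\begin{algorithm}[ht]
\caption{Descent method with memory}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Integer $S\ge0$. If $S\ge1$, set $\beta=1/(2S)$ and $H=\lceil(32KSL/\delta)^q\rceil$.
\STATE Let $\mathcal A_0$ be Algorithm \ref{alg:dir}. For $j=1,\dots,S$, build $\mathcal A_j$ from $\mathcal A_{j-1}$ as in Lemma \ref{lem:ext}.
\STATE Starting from $x=0$, repeat $x\leftarrow x+\mathcal A_S(x)$ until $\mathcal A_S$ stops.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $M=\Delta/(\varepsilon\delta)$ and
\[
S=\bigg\lfloor\Big(\frac{\log_2M}{2(32KL/\delta)^q}\Big)^{1/(q+1)}\bigg\rfloor.
\]
Then Algorithm \ref{alg:main} almost surely stops at an $(\varepsilon,\delta)$-critical point $x$ with $f_i(x)\le f_i(0)$ for all $i$. Its expected number of queries is at most
\[
36\,M\,(8KL/\delta)^q\,(7/8)^S.
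\]
In particular, $Q$ is at most three times this number.
\end{theorem}
\begin{proof}
For $S=0$, this follows from Lemma \ref{lem:dir}, since at most $4M$ steps can be returned and $M\ge1$. Let $S\ge1$. We show by induction that $\mathcal A_j$ has type $(R_j,D_j,c_j)$, where
\[
R_j=2^{j(H+2)}\frac\varepsilon2,\qquad D_j=(1-\beta)^j\,2^{j(H+2)}\frac{\varepsilon\delta}4,\qquad c_j=\Big(\frac78\Big)^j2^{j(H+2)}c_0.
\]
For $j\le S$ we have $(1-\beta)^j\ge1/2$, and hence $R_j/D_j\le4/\delta$. Also, $c_j\ge c_0\ge32$. So the hypotheses of Lemma \ref{lem:ext} hold in every induction step.

By the choice of $S$, we have $S(H+2)\le2S^{q+1}(32KL/\delta)^q\le\log_2M$. Since $\mathcal A_S$ is called at most $\Delta/D_S+1$ times, the expected cost is at most
\[
\big(8M+2^{S(H+2)}\big)(7/8)^Sc_0\le9M(7/8)^Sc_0.
\]
The bound on $Q$ follows from Markov's inequality.
\end{proof}

\begin{remark}
We have not used that $X$ is infinite-dimensional. Theorem \ref{thm:upper} therefore holds in Euclidean $\R^n$ with $q=2$ and $K=1$, uniformly in $n$.
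\end{remark}

\section{Lower bounds}\label{sec:lower}
We now construct objectives from random functionals that a method can only discover one after another. This strategy goes back to \cite{NY}, and randomized versions for specific norms appear in \cite{DG,CDHS}. A general Banach space offers neither coordinates nor random rotations, so we first have to find suitable functionals.

\subsection{Hidden sequences}
The \emph{margin} of $\xi_1,\dots,\xi_n\in X^*$ is
\[
\dist(0,\conv\{\xi_1,\dots,\xi_n\})=\sup_{u\in B_X}\min_j\ip{\xi_j}u.
\]

\begin{definition}
A random sequence $\xi_1,\dots,\xi_n\in B_{X^*}$ taking finitely many values is \emph{$\eta$-hidden} if $\E|\ip{\xi_j}x|\le\eta$ for every $j$ and every $B_X$-valued function $x$ of $\xi_1,\dots,\xi_{j-1}$. Let $\tau_n$ be the supremum of all $t$ such that, for every $\eta>0$, some $\eta$-hidden sequence of length $n$ always has margin at least $t$.
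\end{definition}

Subsequences of $\eta$-hidden sequences are $\eta$-hidden, so $\tau_n$ is nonincreasing. Conditioning on an event of probability at least $\alpha$ turns an $\eta$-hidden sequence into an $(\eta/\alpha)$-hidden one. This implies the following.
\begin{itemize}
\item[$(*)$] If $t>\tau_n$ and $\alpha>0$, then there is $\eta>0$ such that every $\eta$-hidden sequence of length $n$ has margin less than $t$ with probability at least $1-\alpha$.
\end{itemize}

\begin{lemma}\label{lem:keys}
Let $r$ be admissible and $\eta\in(0,1)$. There are arbitrarily large finite families of independent random functionals, each of them $\eta$-hidden, such that any $l$ members have margin at least $(1-\eta)l^{-1/r}$. In particular, $\tau_n\ge n^{-1/2}$.
\end{lemma}
\begin{proof}
Split a family satisfying \eqref{eq:lp} into groups of size $g\ge\eta^{-r}$, and draw one member of each group uniformly and independently. For $x\in B_X$, duality gives $\sum_i|\ip{e_i}x|^r\le1$. So the mean of $|\ip{e_i}x|$ over a group is at most $g^{-1/r}\le\eta$. The bound on the margin holds because a probability vector with $l$ entries has $\ell_p$ norm at least $l^{-1/r}$.
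\end{proof}

The next lemma replaces the exponent $2$ by $q_X$. As in \cite{MP}, its proof begins with submultiplicativity. It then uses that a block of $l$ martingale differences has size $O(\sqrt l)$ on any vector chosen in advance. A block whose norm is much larger is therefore hidden after normalization.

\begin{lemma}\label{lem:tau}
For all $n$, we have $\tau_n\ge n^{-1/q_X}$, where $1/\infty=0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:keys}, we may assume that $q_X>2$ and $n\ge2$.

\emph{Step 1: $\tau_{nl}\le\tau_n\tau_l$.} Let $t<\tau_{nl}$ and $t'>\tau_l$. Take an $\eta$-hidden sequence of length $nl$ with margin at least $t$, and cut it into $n$ consecutive blocks of length $l$. For small $\eta$, by $(*)$, all blocks have margin less than $t'$ with probability at least $1/2$. Condition on this event. Replace each block by an element of minimal norm in its convex hull, divided by $t'$. The new sequence lies in $B_{X^*}$, is $(2l\eta/t')$-hidden and has margin at least $t/t'$. Hence $\tau_n\ge t/t'$.

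\emph{Step 2: every sum $Y$ as in \eqref{eq:mu} satisfies $\E\|Y\|^2\le64\mu_l^2$.} Note that $\mu_l\ge1$ is nondecreasing. Starting at time $0$, mark each time at which the partial sum has moved by more than $4\mu_l$ since the previous mark. By Doob's maximal inequality, the conditional probability of a further mark is always at most $1/4$. So the number $J$ of marks after time $0$ satisfies
\[
\E(J+1)^2\le\sum_{i\ge0}(2i+1)4^{-i}=20/9.
\]
The claim follows from $\|Y\|\le(J+1)(4\mu_l+1)\le5\mu_l(J+1)$.

\emph{Step 3.} Suppose that $\tau_{n_0}<n_0^{-1/q_X}$ for some $n_0\ge2$. Choose $2<s<s'<q_X$ with $\tau_{n_0}\le n_0^{-1/s}$. Step 1 and monotonicity give
\[
\tau_i<t_i:=n_0\,i^{-1/s}\qquad\text{for all }i.
\]
Cut a sum of length $nl$ as in \eqref{eq:mu} into consecutive blocks $Y_1,\dots,Y_n$ of length $l$. Set $\lambda_j=\max\{\|Y_j\|,\mu_l\}$ and $\xi_j=Y_j/\lambda_j$. By Step 2, $\E\lambda_j^2\le65\mu_l^2$. If $x\in B_X$ depends only on the signs before block $j$, then $\E\ip{Y_j}x^2\le l$. Thus $(\xi_j)$ is $(\sqrt l/\mu_l)$-hidden.

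Apply $(*)$ to all subsequences. We obtain $\eta_n>0$, independent of $l$ and of the sum, with the following property. If $\sqrt l/\mu_l\le\eta_n$, then with probability at least $1-n^{-2}$, for every $i$, any $i$ of the $\xi_j$ have margin less than $t_i$. On this event, for every $u\in B_X$, the $i$-th largest of the numbers $\ip{\xi_j}u$ is less than $t_i$. Therefore,
\[
\Big\|\sum_jY_j\Big\|=\sup_{u\in B_X}\sum_j\lambda_j\ip{\xi_j}u\le\Big(\sum_{j\le n}\lambda_j^2\Big)^{1/2}\Big(\sum_{i\le n}t_i^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, the complementary event contributes at most $n^{-1}\cdot8n\mu_l$ to $\E\|\sum_jY_j\|$. Since $s>2$, we have $\sum_{i\le n}t_i^2=O(n^{1-2/s})$. So $\mu_{nl}\le Cn^{1-1/s}\mu_l$, with $C$ independent of $n$ and $l$.

If instead $\sqrt l/\mu_l>\eta_n$, then $\mu_{nl}\le n\mu_l\le n\sqrt l/\eta_n$. Fix $n\ge2$ so large that $Cn^{1-1/s}\le n^{1-1/s'}$. In both cases,
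\[
\mu_{nl}\le\max\big\{n^{1-1/s'}\mu_l,\ n\sqrt l/\eta_n\big\}.
\]
Since $1-1/s'>1/2$, induction over the powers of $n$ and monotonicity yield $\mu_l=O(l^{1-1/s'})$. Theorem \ref{thm:pisier} gives $q_X\le s'$, a contradiction.
\end{proof}

\subsection{Construction of the objective function}
Let $r$ be admissible. Fix integers $m\ge2$, $n\ge1$ and $h\ge0$ with $\tau_n>1/m$ and $h\le m^r$. Set
\[
a=\frac1m,\qquad T=2^h,\qquad\Omega=Tmn,\qquad\rho=160m(6T+45),\qquad\gamma=\min\Big\{\frac a{5n},\frac1\rho\Big\}.
\]
The number $\eta\in(0,1/2)$ will be chosen last.

As in \cite{K1}, we chain blocks that each represent the search for one direction. We group them into $T$ sections of $m$ blocks. The difficulty is that a convex combination of subgradients from many blocks can be small. We prevent this with additional functionals, called \emph{keys}. One kind selects a block within a section. The other kind takes over from a dyadic interval of sections once it has been passed.

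A \emph{stage} is a triple $(t,b,j)$ with $0\le t<T$, $1\le b\le m$ and $1\le j\le n$. We number the stages $1,\dots,\Omega$ lexicographically. By an \emph{interval}, we mean a dyadic interval of integers $I=[s,e)\subseteq[0,T)$. We draw the following functionals.
\begin{itemize}
\item For each block $(t,b)$, we draw an $\eta$-hidden sequence $\xi_{t,b,1},\dots,\xi_{t,b,n}$ with margin greater than $a$. These sequences are independent. The functional $\xi_{t,b,j}$ belongs to stage $(t,b,j)$.
\item Independently, we draw one family of keys from Lemma \ref{lem:keys}. It contains a key $\zeta_{t,b}$ of stage $(t,b,1)$ for each block, and a key $\kappa_I$ of stage $(e-1,m,n)$ for each interval $I=[s,e)\ne[0,T)$.
\end{itemize}
The basic terms of the construction are
\begin{align*}
A_{t,b,j}(x)&=\ip{\xi_{t,b,j}}x+6t+6ab+\frac{aj}n+a\sum_{b'>b}\big(\ip{\zeta_{t,b'}}x-1\big)_+-a\sum_{b'\le b}\big(5-\ip{\zeta_{t,b'}}x\big)_+,\\
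U_I(x)&=\tfrac12\ip{\kappa_I}x+6e+2a,\\
V_I(x)&=\big(\ip{\kappa_I}x-1\big)_++6s-22.
\end{align*}
We combine them recursively by
\begin{equation}\label{eq:P}
P_{\{t\}}=\min_{b,j}A_{t,b,j},\qquad P_J=\min_{I\text{ half of }J}\ \min\big\{U_I,\max\{P_I,V_I\}\big\},\qquad P=P_{[0,T)}.
\end{equation}
The function $P$ is $2$-Lipschitz, and $P(0)>0$.

Next, we penalize points at which some functional is very negative. For $0\le\nu\le\Omega$, let $C_\nu$ be the set of all $x\in\rho B_X$ with $\ip\varphi x\ge-1$ for every functional $\varphi$ of stage at most $\nu$. Set $C=C_\Omega$ and
\[
G(x)=\max_{0\le\nu\le\Omega}\big(\dist(x,C_\nu)-\nu/\Omega\big).
\]
Then $G$ is convex, nonnegative and $1$-Lipschitz. It vanishes on $C$, and $G\ge\dist(\cdot,C)-1$.

Finally, let $\pi$ be the radial retraction onto $2\rho B_X$, which is $2$-Lipschitz. As in \cite{CDHS}, it deals with unbounded queries. The objective function is
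\[
f(x)=-\min\{P(\pi(x)),\,6T+6\}+10\,G(x).
\]
It is $14$-Lipschitz, and $f(0)-\inf f\le12T$.

For each block, choose $u_{t,b}\in B_X$, depending only on its sequence, with $\ip{\xi_{t,b,j}}{u_{t,b}}\ge a$ for all $j$. For each nonempty set $\mathcal S$ of keys, choose $u_{\mathcal S}\in B_X$, depending only on these keys, with $\ip\varphi{u_{\mathcal S}}\ge|\mathcal S|^{-1/r}/2$ for all $\varphi\in\mathcal S$. We call the draw \emph{good} if $\ip\varphi u\ge-\gamma$ for each of these vectors $u$ and every functional $\varphi$ of the construction.

\begin{lemma}\label{lem:noncrit}
If the draw is good and $P(\pi(x))\le6T+2$, then $x$ is not $(1,a/500)$-critical for $f$.
\end{lemma}
\begin{proof}
It suffices to find $w\ne x$ such that $\ip\xi{w-x}\le-\frac a{480}\|w-x\|$ whenever $\xi\in\partial f(y)$ and $\|y-x\|\le1$, because this inequality passes to the weak$^*$ closed convex hull. We will use Clarke's sum rule. For such $y$ and any $w\in C$, convexity gives
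\begin{equation}\label{eq:pen}
\ip g{w-x}\le1-G(y)\qquad\text{for all }g\in\partial G(y).
\end{equation}

Suppose first that $d:=\dist(x,C)\ge8$. Take $w\in C$ with $\|w-x\|\le d+1$. Since $G(y)\ge d-2$, we get $\ip\xi{w-x}\le4(d+1)+10(3-d)\le-(d+1)$, as required.

From now on, let $d<8$, and let $O$ be the open ball of radius $2$ around $x$. On $O$, the map $\pi$ is the identity and $P<6T+6$, so $f=-P+10G$. Moreover, all functionals are at least $-11$ on $O$. This gives $A_{t,b,j}\ge6t-21$ and $U_I\ge6s$. By induction,
\begin{equation}\label{eq:low}
P_I\ge6s-21\quad\text{on }O\qquad\text{for all }I=[s,e).
\end{equation}

\emph{Step 1: few terms are active.} Call a subexpression of \eqref{eq:P} \emph{active} at $y\in O$ if it and all subexpressions containing it have the value $v:=P(y)$ at $y$. If $P_I$ is active and $I\ne[0,T)$, then $V_I(y)\le v\le U_I(y)$. Hence
\[
2v-12e-2\le\ip{\kappa_I}y\le v-6s+23.
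\]
Together with \eqref{eq:low}, this yields
\[
6s-21\le v\le6s+12|I|+25.
\]
These bounds also hold for $I=[0,T)$. Call $I$ \emph{relevant} if $P_I$ is active somewhere in $O$. Since $|v-P(x)|\le4$, the left endpoints of the relevant intervals of length $l$ lie in a range of length $2l+9$. They are multiples of $l$, so there are at most $12$ of them.

Consequently, all terms $A_{t,b,j}$ that are active somewhere in $O$ belong to at most $12$ relevant sections. Let $\mathcal S$ be the set of keys $\kappa_I$ for which $I$ is a half of a relevant interval. Then $|\mathcal S|\le24h$, and $\mathcal S$ contains the key of every active $U_I$ or $V_I$. If $V_I$ is active at $y$, then \eqref{eq:low} also gives $\ip{\kappa_I}y\ge2$, so its positive part is affine near $y$.

\emph{Step 2: a common direction.} For a relevant section $t$, let $b$ be the largest index with $\ip{\zeta_{t,b}}x\ge3$, or $b=0$ if there is none. Omitting undefined summands, set
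\[
u_t=u_{t,b}+2u_{\{\zeta_{t,b}\}}+2u_{\{\zeta_{t,b+1}\}},\qquad u=20u_{\mathcal S}+\sum_{t\text{ relevant}}u_t.
\]
The coefficients in $u$ sum to at most $80$. Since the draw is good and $\rho\gamma\le1$, the point $w:=\rho u/80$ lies in $C$.

Let $y\in O$ and consider a basic term that is active at $y$. On a short segment from $y$ in direction $w-x$, it equals an affine function $\ip g\cdot+c$, obtained by choosing a branch of each positive part. Here $c\ge-23$, and $g$ is a nonnegative combination of the functionals with total weight at most $2$. In each of the following cases, one summand of $g$ paired with one summand of $u$ contributes at least $a$ to $\ip gu$.
\begin{itemize}
\item For $A_{t,b',j}$ with $b'<b$, the functional $g$ contains $a\zeta_{t,b}$, since $\zeta_{t,b}>1$ on $O$.
\item For $A_{t,b',j}$ with $b'>b$, it contains $a\zeta_{t,b+1}$, since $\zeta_{t,b+1}<5$ on $O$.
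\item For $A_{t,b,j}$, it contains $\xi_{t,b,j}$.
\item For $U_I$ and $V_I$, it is $\kappa_I/2$ or $\kappa_I$, and $\ip{\kappa_I}{u_{\mathcal S}}\ge(24m^r)^{-1/r}/2\ge a/10$.
\end{itemize}
The other pairs contribute at least $-160\gamma$ in total, so $\ip gu\ge a-160\gamma$. Furthermore, $\ip gx\le P(y)-c+4\le6T+33$. Therefore,
\[
\ip g{w-x}\ge\rho a/80-6T-35.
\]
The one-sided directional derivative of $P$ is at least the smallest one among the active basic terms. So $P$ increases at least at this rate in direction $w-x$ throughout $O$. With \eqref{eq:pen}, we conclude that
\[
\ip\xi{w-x}\le-\rho a/80+6T+45=-\rho a/160
\]
for all $\xi\in\partial f(y)$ with $\|y-x\|\le1$. Since $\|w-x\|\le2\rho+8\le3\rho$, the proof is complete.
\end{proof}

We now show that a typical query reveals at most one new stage. Let $f^{(\nu)}$ be the function obtained from $f$ by replacing all functionals of stage greater than $\nu$ by zero.

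\begin{lemma}\label{lem:chain}
Let $x\in X$ and $1\le\nu\le\Omega$. Assume that
\begin{itemize}
\item[(i)] $|\ip\varphi{\pi(x)}|\le\gamma$ for all functionals $\varphi$ of stage at least $\nu$, and
\item[(ii)] $\dist(x,C)<\dist(x,C_\nu)+1/\Omega$.
\end{itemize}
Then $f=f^{(\nu)}$ in a neighborhood of $x$, and $P(\pi(x))\le6T+2$.
\end{lemma}
\begin{proof}
By (ii), the terms of $G$ with index greater than $\nu$ are strictly smaller near $x$ than the term with index $\nu$. So the penalties in $f$ and $f^{(\nu)}$ agree near $x$.

Write $\nu=(t,b,j)$ and $z=\pi(x)$. For every later stage $\nu'=(t,b',j')$ of the same section, (i) gives
\[
A_{\nu'}(z)-A_\nu(z)\ge a(b'-b)+a(j'-j)/n-3\gamma\ge a/n-3\gamma>0.
\]
The terms $(\ip{\zeta_{t,b'}}\cdot-1)_+$ with $b'>b$ vanish near $z$. Hence, near $z$, the function $P_{\{t\}}$ is given by a formula that involves no stage after $\nu$. Likewise, every $V_I$ with $e>t$ equals the constant $6s-22$ near $z$.

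Let $\theta=6t+6+a+a/(2n)$. Following the intervals that contain $t$ in \eqref{eq:P}, we find
\[
P(z)\le\max\{A_\nu(z),\,6t-22\}\le6t+6+a+\gamma<\theta\le6T+2.
\]
The remaining terms that involve stages after $\nu$ are the $A_{t',b',j'}$ with $t'>t$ and the $U_I$ with $e>t$. They satisfy
\[
A_{t',b',j'}(z)\ge6t+6+a+a/n-2\gamma>\theta,\qquad U_I(z)\ge6t+6+2a-\gamma/2>\theta.
\]
Truncation from above at $\theta$ commutes with minima and maxima. Thus, near $z$, we can replace these terms by $\theta$ without changing $P$. The resulting formula involves no stage after $\nu$. The same argument leads to the same formula when the later functionals are zero.
\end{proof}

\subsection{The complexity of finding critical points}
We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
Let $r$ be admissible, $\delta\le L/14000$ and $m=\lfloor L/(7000\delta)\rfloor$. If $q_X=\infty$, then $Q=\infty$. Otherwise,
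\[
Q\ge\frac14\,\min\Big\{\frac\Delta{L\varepsilon},\ 2^{m^r}\Big\}\ m^{q_X+1}.
\]
This holds for every $k$, even if a query reveals the germs of the objectives at the query point.
\end{theorem}
\begin{proof}
We first fix parameters as in the construction and consider a deterministic method with at most $\Omega-1$ queries, applied to $f$. We regard its output as a further query, repeated until there are $\Omega$ points.

Let $x_\nu$ be the $\nu$-th point of the method when, for each $\nu'<\nu$, query number $\nu'$ is answered with the germ of $f^{(\nu')}$. On inconsistent answers, the method may be defined arbitrarily. Then $x_\nu$ depends only on the stages before $\nu$. Choose $w_\nu\in C_\nu$, depending only on the stages up to $\nu$, with $\|x_\nu-w_\nu\|<\dist(x_\nu,C_\nu)+1/\Omega$. Independence and the definition of hidden sequences give
\begin{align*}
\E|\ip\varphi{\pi(x_\nu)}|&\le2\rho\eta&&\text{if $\varphi$ has stage at least $\nu$,}\\
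\E|\ip\varphi{w_\nu}|&\le\rho\eta&&\text{if $\varphi$ has stage greater than $\nu$,}\\
\E|\ip\varphi u|&\le\eta&&\text{if $u$ is $u_{t,b}$ or $u_{\mathcal S}$ and $\varphi$ is not among its defining functionals.}
\end{align*}
The number of these pairings does not depend on $\eta$. By Markov's inequality, we can therefore choose $\eta$, independently of the method, so that with probability at least $1/2$ all of them have absolute value at most $\gamma$.

On this event, the draw is good and all $w_\nu$ lie in $C$. So Lemma \ref{lem:chain} applies to every pair $(x_\nu,\nu)$. By induction, $x_1,\dots,x_\Omega$ are the points that the method generates on $f$ itself. By Lemma \ref{lem:noncrit}, none of them is $(1,a/500)$-critical. Averaging shows that every randomized method with at most $\Omega-1$ queries fails with probability at least $1/2$ on one of the finitely many realizations of $f$.

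Now choose $h=\lfloor\min\{\log_2(\Delta/(L\varepsilon)),\,m^r\}\rfloor$, and let all $k$ objectives equal
\[
x\mapsto\frac{L\varepsilon}{14}\,f(x/\varepsilon).
\]
This function is $L$-Lipschitz, and its initial gap is at most $TL\varepsilon\le\Delta$. Since $14\delta/L\le a/500$, its $(\varepsilon,\delta)$-critical points rescale to $(1,a/500)$-critical points of $f$. Hence $Q\ge Tmn$ whenever $\tau_n>1/m$.

By Lemma \ref{lem:tau}, every $n$ is allowed if $q_X=\infty$. Otherwise, we may take $n=\lceil m^{q_X}\rceil-1\ge m^{q_X}/2$. Since $T\ge\frac12\min\{\Delta/(L\varepsilon),2^{m^r}\}$, the theorem follows.
\end{proof}

Combining the two bounds gives our main result.

\begin{corollary}\label{cor:main}
Let $\delta\le L/14000$ and $\varepsilon\le\Delta/L$.
\begin{itemize}
\item[a)] $Q<\infty$ if and only if $X$ is superreflexive.
\item[b)] For fixed $L,\Delta,\varepsilon$, we have $\lim_{\delta\to0}\log Q/\log(1/\delta)=q_X+1$.
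\item[c)] If $X$ is $q$-convexifiable, then for fixed $L,\Delta,\delta$ there is $c>0$ such that
\[
Q\le\varepsilon^{-1}\exp\big(-c\,(\log(1/\varepsilon))^{1/(q+1)}\big)\qquad\text{for all sufficiently small }\varepsilon.
\]
\item[d)] Suppose that the infimum $q=q_X$ is attained and admissible, as in Example \ref{ex:spaces}. Let $M=\Delta/(\varepsilon\delta)$ and $N=(L/\delta)^q$. There are $c,C>0$, depending only on $X$, such that
\[
c\,MN\le Q\le C\,MN\qquad\text{if }\log M\le cN,
\]
whereas $Q/(MN)\to0$ as $N^{-1}\log M\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
Part a) follows from Theorems \ref{thm:pisier}, \ref{thm:upper} and \ref{thm:lower}. For b), combine Theorem \ref{thm:lower} with Theorem \ref{thm:upper} for exponents $q$ arbitrarily close to $q_X$. Part c) and the upper bounds in d) follow from Theorem \ref{thm:upper}. For the lower bound in d), apply Theorem \ref{thm:lower} with $r=q$. We have $m\ge L/(14000\delta)$, so $\log M\le cN$ with small $c$ implies $\Delta/(L\varepsilon)\le M\le2^{m^q}$.
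\end{proof}

If $q_X$ is attained but not admissible, the same proof with $r=2$ gives $Q\asymp MN$ for $\log M\le c(L/\delta)^2$.

\begin{example}
Let $L=\Delta=1$. In $L^s$ and $W^{j,s}$ with $1<s<\infty$, set $q=\max\{2,s\}$. For small $\delta$, the complexity has order $\varepsilon^{-1}\delta^{-q-1}$ for all $\varepsilon\in[\exp(-c\delta^{-q}),1]$. In $L^1[0,1]$ and $C[0,1]$, no method has a finite worst-case bound.
\end{example}

\section{Conclusion and outlook}\label{sec:conclusion}
We have shown that worst-case bounds for Lipschitz MOPs exist exactly in superreflexive spaces, and that the martingale cotype index determines their exponent. Uniform convexity enters twice. It limits the number of subgradients needed for one direction, and it forces long descent paths to be predictable on some scales. In the classical spaces, descent without memory is optimal until the number of steps is exponential in the cost of one step. Beyond this threshold, memory gives an unbounded gain.

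Several questions remain open. Our bounds do not determine the rate beyond the threshold, so we do not know whether the exponent $1/(q+1)$ in \eqref{eq:intro} is optimal. When $q_X$ is not attained, the bounds for fixed $\varepsilon$ may differ by a factor $\delta^{-o(1)}$. When it is not admissible, we have not located the threshold exactly. Finally, the guaranteed gain from Algorithm \ref{alg:ext} only appears at tolerances far below those used in practice. Since its trial steps require no subgradients, it would be interesting to test whether it helps earlier on typical problems.

\begin{thebibliography}{99}
\bibitem{BJLPS} S.~Bates, W.~B. Johnson, J.~Lindenstrauss, D.~Preiss, and G.~Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. \emph{Geom. Funct. Anal.}, 9:1092--1127, 1999.
\bibitem{BGMM} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio, and M.~Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
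\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{C} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{CMO} A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.
\bibitem{DDLPY} D.~Davis, D.~Drusvyatskiy, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In \emph{NeurIPS}, 2022.
\bibitem{DG} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{DY} Y.~Ding and Y.~Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.
\bibitem{GP} B.~Gebken and S.~Peitz. An efficient descent method for locally Lipschitz multiobjective optimization problems. arXiv:2004.11578, 2020.
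\bibitem{G} A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.}, 13:14--22, 1977.
\bibitem{HJ} R.~Hooke and T.~A. Jeeves. ``Direct search'' solution of numerical and statistical problems. \emph{J. ACM}, 8:212--229, 1961.
\bibitem{JKLSZ} M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{COLT}, 2023.
\bibitem{K1} G.~Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
\bibitem{K2} G.~Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
\bibitem{MY} N.~Mahdavi-Amiri and R.~Yousefpour. An effective nonsmooth optimization algorithm for locally Lipschitz functions. \emph{J. Optim. Theory Appl.}, 155:180--195, 2012.
\bibitem{MP} B.~Maurey and G.~Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.}, 58:45--90, 1976.
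\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Ph} R.~R. Phelps. Gaussian null sets and differentiability of Lipschitz map on Banach spaces. \emph{Pacific J. Math.}, 77:523--531, 1978.
\bibitem{P} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.
\bibitem{P2} G.~Pisier. \emph{Martingales in Banach Spaces}. Cambridge University Press, 2016.
\bibitem{SGMPV} K.~Sonntag, B.~Gebken, G.~M\"uller, S.~Peitz, and S.~Volkwein. A descent method for nonsmooth multiobjective optimization in Hilbert spaces. \emph{J. Optim. Theory Appl.}, 2024.
\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. arXiv:1107.4080, 2011.
\bibitem{S} K.~Sridharan. Learning from an optimization viewpoint. PhD thesis, arXiv:1204.4145, 2012.
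\bibitem{ZLJSJ} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.
\end{thebibliography}
\end{document}
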